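\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks[4]
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Ib}{\overline{I}}
\newcommand{\ep}{\varepsilon}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{On the Optimality of Voltage Unbalance Attenuation by Multiple Inverters Behind a Shunt-Free Collector Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies optimal voltage unbalance attenuation (OVUA) by any number of inverters that inject only negative-sequence current. The negative-sequence voltage at the point of common coupling is minimized under separate current and active power limits for each inverter. Guo, Pal and Jabr solved this nonconvex program for one inverter and left the network case open. We consider a shunt-free collector network that is radial or has one R/X ratio on each loop, and we assume that the power export limits meet a bound set by the voltage drop inside the plant. The conditions for the first two stages of the optimum are found exactly. The third stage is solved if the collector impedances are no more inductive than the grid, or if the unbalance exceeds an explicit level. In this stage the optimum is unique, saturates every current limit, is characterized by first-order conditions, and is the only solution of a semidefinite program. The impedance threshold is sharp: with a single shared line that is more inductive than the grid by any fixed amount, OVUA is weakly NP-hard and can have exponentially many isolated optima.
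\end{abstract}

\section{Introduction}
\IEEEPARstart{V}{oltage} unbalance (VU) arises from asymmetrical faults, loads and lines. It overheats machines, stresses converters and raises losses \cite{VJA}. Inverter-based resources (IBRs) can reduce it by drawing negative-sequence current. Their ability to do so is bounded by the current rating and by the active power that the dc side can absorb, which may be zero for a unit without storage.

Rule-based schemes share this task among several inverters \cite{CPT,BAM}, and three-phase optimal power flow treats it numerically \cite{GR,ZBH}. Analytical optima have been derived for a single inverter, first under the current limit alone \cite{LK,NF,CA}. Guo, Pal and Jabr \cite{GPJ} added the active power limits and determined the global solution of the resulting optimal VU attenuation (OVUA) problem. It has three stages, O1--O3, separated by two conditions, C1 and C2. Their related work treats positive-sequence support by one inverter \cite{GPJ2,GPJ3}. In \cite{GPJ}, the coordination of several IBRs in a network is left for future work.

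The closest later results are those of Streitmatter, Joswig-Jones and Zhang \cite{SJZ1,SJZ2}. They show that the pairs of active power and squared voltage attainable by one current-limited inverter form a convex set with a semidefinite description. For several converters, \cite{SJZ2} establishes a Nash equilibrium of local controllers, which is a different question from the joint optimum.

Two questions therefore arise for a plant. First, does the three-stage description survive? The plant cannot be replaced by one large inverter, because each unit has its own dc side, and the power it absorbs depends on the currents of the others. Second, can the global optimum be computed efficiently? Each absorption limit is nonconvex and the cost couples every pair of currents, so exactness results for acyclic interaction graphs \cite{BGCL,Low} do not apply directly.

This paper answers both questions for shunt-free collector networks with one R/X ratio on each loop, under a lower bound on the export limits (A1 and A2 in Section II). The contributions are as follows.
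\begin{enumerate}
\item The conditions C1 and C2 are extended to $N$ inverters in necessary and sufficient form (Theorems 1 and 2).
\item The coupled stage O3 is solved when the collector is no more inductive than the grid (C3), or when the VU exceeds an explicit level (C4). We prove uniqueness, characterize the optimum, and show that the semidefinite relaxation is exact (Theorem 3). This is the main result.
\item The threshold in C3 is shown to be sharp. Beyond it, one shared line makes OVUA weakly NP-hard and can destroy uniqueness (Theorem 4).
\end{enumerate}

For one inverter at the point of common coupling (PCC), A1, A2 and C3 hold automatically, and the three stages of \cite{GPJ} are recovered. We take the model and the stage structure from that paper. The proofs use several classical tools: Shor's relaxation \cite{Shor}, the adjoint network \cite{DR}, the discrete maximum principle and the weighted Schur test. The idea of encoding a number problem in a choice between two power flow states is due to earlier work such as \cite{LGV}.

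Section II states the problem, and Section III presents the optimality analysis. Section IV discusses computation, Section V gives two worked examples, and Section VI concludes. The longer proofs are in the Appendix.

\section{Problem Statement}
\subsection{System Model}
All voltages and currents are fundamental-frequency negative-sequence phasors, and $^*$ denotes complex conjugation. As in \cite{GPJ}, the positive-sequence currents are zero. The grid is a source $E$ with $V_g:=|E|>0$ behind the impedance $Z_g=R+jX=Ze^{j\phi}$, where $R,X>0$.

The PCC is bus $0$ of a collector network. Inverter $k\in\{1,\dots,N\}$ injects the current $I_k$ into bus $b(k)$ through a unit impedance $r_k+jx_k$, with $r_k\ge0$ and $x_k$ arbitrary. This impedance may include any transformer or line used by that inverter alone. Several inverters may share a bus, which may be the PCC. The limits of inverter $k$ are $\Ib_k>0$ and $\underline P_k\le0<\overline P_k$. We write $\Ib_\Sigma:=\sum_k\Ib_k$.

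\subsection{Physics of Voltage Unbalance Attenuation}
Let $\mathcal Z_{ab}$ be the bus impedance matrix of the collector with the PCC as reference, so that $\mathcal Z_{0b}=0$. Put
\[
Z_{kl}:=\mathcal Z_{b(k)b(l)}=R_{kl}+jX_{kl}=|Z_{kl}|e^{j\alpha_{kl}},
\]
with $\alpha_{kl}:=0$ if $Z_{kl}=0$. In a radial network, $Z_{kl}$ is the impedance of the common part of the paths from $b(k)$ and $b(l)$ to the PCC. The PCC voltage and the inverter powers are
\begin{align}
V&=E+Z_g\sum_lI_l,\label{eq:V}\\
P_k&=\frac32\re\Big[\Big(V+\sum_lZ_{kl}I_l\Big)I_k^*\Big]+\frac32r_k|I_k|^2.\label{eq:P}
\end{align}
The voltage drop between the PCC and any bus $b(k)$ is at most
\[
D:=\max_k\sum_l|Z_{kl}|\Ib_l .
\]

\subsection{Optimal Voltage Unbalance Attenuation Model}
The OVUA problem of the plant is
\begin{subequations}\label{P0}
\begin{align}
{\bf P0}:\quad\min_{I\in\mathbb C^N}\quad&|V|\\
{\rm s.t.}\quad&|I_k|\le\Ib_k,\\
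&\underline P_k\le P_k\le\overline P_k,\quad k=1,\dots,N.
\end{align}
\end{subequations}
The feasible set is compact and contains $I=0$, so the optimal value $V^\star$ is attained. Every feasible point is a power flow solution, which is the sense in which \cite{GPJ} imposes synchronization and feasibility. We report solutions as ${\bf x}_k=(I_{d,k},I_{q,k})^T$ in the frame aligned with $V$. For $N=1$, $b(1)=0$ and $r_1=0$, P0 is the program of \cite{GPJ}.

The following assumptions hold throughout, except where Corollary 1 modifies them.
\begin{itemize}
\item {\bf A1.} The collector is connected and has no shunt elements. Each branch has a nonzero impedance with nonnegative resistance and reactance. Branches on a common loop have the same impedance angle.
\item {\bf A2.} $\overline P_k\ge\frac32\Ib_k(2D+r_k\Ib_k)$ for all $k$.
\end{itemize}
A1 covers radial networks with arbitrary R/X ratios and meshed networks with a uniform ratio. A2 lets the inverters supply the losses inside the plant.

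We say that bus $a$ is \emph{behind} bus $b$ if every path from $a$ to the PCC contains $b$. Thus every bus is behind itself and behind the PCC. Let $\mathcal Q$ denote the closed first quadrant of $\mathbb C$.

\emph{Lemma 1:} The matrix $\mathcal Z$ exists and is symmetric. Moreover:
\begin{enumerate}
\item $\mathcal Z_{ab}\in\mathcal Q$, and $\mathcal Z_{bb}\ne0$ for $b\neq0$.
\item If $a$ is behind $b$, then $\mathcal Z_{ia}-\mathcal Z_{ib}$ lies in $\mathcal Q$ when bus $i$ is behind $b$, and is zero otherwise.
\item For $b\ne0$ there are positive weights $\pi_a$ with sum one, indexed by the neighbors $a$ of $b$ that are not behind $b$, such that $\mathcal Z_{ib}=\sum_a\pi_a\mathcal Z_{ia}$ for every bus $i$ not behind $b$.
\end{enumerate}

\section{Optimality Analysis}
The triangle inequality in \eqref{eq:V} gives
\begin{equation}\label{eq:Vb}
V^\star\ge V_b:=V_g-Z\Ib_\Sigma .
\end{equation}
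The first two stages are those in which $V^\star=\max\{0,V_b\}$. The difficulty lies in the third.

\subsection{Full Mitigation of Voltage Unbalance}
\emph{Theorem 1:} Under A1 and A2, $V^\star=0$ if and only if
\[
{\bf C1:}\quad\Ib_\Sigma\ge V_g/Z .
\]
In that case, one optimum is
\[
{\bf O1:}\quad I_k^\star=-\frac{\Ib_k}{\Ib_\Sigma}\frac{E}{Z_g}.
\]

\subsection{Partial Attenuation of Voltage Unbalance}
Define
\[
P_{b,k}:=\frac32\Ib_k\Big(-\frac RZV_b+\sum_lR_{kl}\Ib_l+r_k\Ib_k\Big).
\]

\emph{Theorem 2:} Assume A1 and A2, and suppose that C1 fails. Then $V^\star=V_b$ if and only if
\[
{\bf C2:}\quad\underline P_k\le P_{b,k}\quad\text{for all }k.
\]
In that case, the only optimum is
\[
{\bf O2:}\quad{\bf x}_k^\star=\Big(-\frac RZ\Ib_k,\ \frac XZ\Ib_k\Big)^T .
\]

If C2 also fails, some inverter cannot absorb the power that O2 requires. We treat this case under either of two conditions, both of which can be checked from the data:
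\begin{align*}
{\bf C3:}\quad&RX_{kl}\le XR_{kl}\quad\text{for all }k,l,\\
{\bf C4:}\quad&V_g\ge Z\Ib_\Sigma+2(Z/X)^2D .
\end{align*}
C3 says that $\alpha_{kl}\le\phi$. It does not restrict the VU level, the ratings, the unit impedances or the sizes of the collector impedances. C4 does not restrict the collector angles. Put
\begin{equation}\label{eq:eps}
\ep:=\frac\pi2-\phi+\gamma,\quad
\gamma:=\begin{cases}0,&\text{if C3 holds},\\ \arcsin(\frac12\sin^2\phi),&\text{otherwise}.\end{cases}
\end{equation}
Note that $\gamma<\phi$, $\gamma<\pi/6$ and $0<\ep<\pi/2$.

Suppose that the PCC voltage has magnitude $v$, and that inverter $k$ carries its full current, delayed by an angle $\delta_k$ from O2. In the frame of $V$, the grid voltage $G$ and the normalized absorbed power $A_k:=-\frac23P_k$ are
\begin{align}
G&=v+Z\sum_l\Ib_le^{-j\delta_l},\label{eq:G}\\
A_k&=\Ib_k\Big[v\cos(\phi+\delta_k)-r_k\Ib_k\notag\\
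&\qquad\quad-\sum_l|Z_{kl}|\Ib_l\cos(\alpha_{kl}+\delta_k-\delta_l)\Big].\label{eq:A}
\end{align}
With $p_k:=-\frac23\underline P_k\ge0$, consider the following system, imposed for all $k$:
\begin{subequations}\label{S}
\begin{align}
&|G|=V_g,\quad v>0,\label{Sa}\\
&0<\delta_k\le\ep,\label{Sb}\\
&\mu_k\ge0,\quad A_k\le p_k,\quad\mu_k(A_k-p_k)=0,\label{Sc}\\
&\frac{\partial}{\partial\delta_k}\Big(\frac{|G|^2}{2Z}-\sum_l\mu_lA_l\Big)=0.\label{Sd}
\end{align}
\end{subequations}

We also use the semidefinite relaxation of P0. It drops the export limits and replaces $I_kI_l^*$ by the entry $M_{kl}$ of a Hermitian matrix:
\begin{align*}
{\bf P1}:\ \min\quad&V_g^2+2\re\Big(E^*Z_g\sum_kI_k\Big)+Z^2\sum_{k,l}M_{kl}\\
{\rm s.t.}\quad&\begin{bmatrix}1&I^H\\ I&M\end{bmatrix}\succeq0,\qquad M_{kk}\le\Ib_k^2,\\
&\re\Big(EI_k^*+\sum_l(Z_g+Z_{kl})M_{lk}\Big)\\
&\hspace{30mm}+r_kM_{kk}\ge-p_k .
\end{align*}

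\emph{Theorem 3:} Assume A1 and A2. Suppose that C1 and C2 both fail and that C3 or C4 holds. Then:
\begin{enumerate}
\item P0 has a unique optimum $I^\star$, and $(I^\star,I^\star I^{\star H})$ is the unique optimum of P1.
\item Exactly one pair $(v,\delta)$ satisfies \eqref{S} for some $\mu$. For this pair, $V^\star=v$ and
\[
{\bf O3:}\quad{\bf x}_k^\star=\Ib_k\big(-\cos(\phi+\delta_k),\ \sin(\phi+\delta_k)\big)^T .
\]
\item At least one inverter with the largest $\delta_k$ has $P_k=\underline P_k$.
\end{enumerate}

Thus no inverter should reduce its current, and no solution of \eqref{S} is a spurious stationary point. The strict inequality in \eqref{Sb} shows an effect that a single inverter cannot display. Once one unit violates C2, \emph{every} unit leaves the O2 angle, including those with ample storage.

Under C4, the condition on loops can be traded for a sign condition and larger export limits.

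\emph{Corollary 1:} Remove the last sentence of A1, and assume instead that $Z_{kl}\in\mathcal Q$ for all $k,l$. Replace A2 by $\overline P_k\ge\frac32\Ib_k(V_g+D+r_k\Ib_k)$. If C4 holds and C1 and C2 fail, then part 1) of Theorem 3 holds and $|I_k^\star|=\Ib_k$ for all $k$.

\subsection{Sharpness of the Impedance Condition}
Consider plants whose collector is one line $R_c+jX_c$, with all inverters attached to its far end through their unit impedances. For these plants, C3 reads $RX_c\le XR_c$.

\emph{Theorem 4:} Fix any rationals $R,X>0$ and $R_c,X_c\ge0$ with $RX_c>XR_c$. Among the one-line plants with these impedances that satisfy A1 and A2:
\begin{enumerate}
\item Given rational data and an integer $q$ in unary, computing $(V^\star)^2$ to within $2^{-q}$ is NP-hard.
\item For every even $m\ge2$, some plant with $m+1$ inverters has exactly $\binom{m}{m/2}$ optima.
\end{enumerate}
Here a phasor is rational if its real and imaginary parts are. The reduction is from \textsc{Partition}, so it gives weak NP-hardness. The theorem shows that the angle $\phi$ in C3 cannot be replaced by any larger angle. It does not say that every plant violating C3 is hard, as C4 shows.

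\subsection{Geometric Illustration of Optimum}
The following informal picture is not used in the proofs. An absorption limit removes a cap from the disc of currents that an inverter can draw. The cap faces the local voltage and leaves two corners, one lagging and one leading. For a single inverter, the preferred current lags the voltage by $\phi$, so the lagging corner wins.

In a plant, the drop that inverter $l$ causes at bus $b(k)$ has the angle $\alpha_{kl}-\phi-\delta_l$ relative to $V$. Under C3 this angle is negative. The local voltage then leads $V$, which again favors the lagging corner. With a more inductive collector, the local voltage can fall back until it lines up with the preferred current. The two corners then tie, and each inverter faces a binary choice.

\section{Implementation}
\subsection{Computation for a Plant}
A plant controller first tests C1 and C2. If both fail and C3 or C4 holds, it obtains the current references from P1 or from any solution of \eqref{S}.

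\emph{Corollary 2:} Assume A1, A2, and C3 or C4. For rational data, $(V^\star)^2$ can be computed to within $2^{-q}$ in time polynomial in $q$ and the input length.

\emph{Proof:} The value of P1 lies between $\max\{0,V_b\}^2$ and $(V^\star)^2$ (Appendix C). By Theorems 1--3, it equals $(V^\star)^2$ in all stages. A rational semidefinite program can be solved to accuracy $2^{-q}$ in polynomial time if its feasible set contains a given ball and lies in another, both of polynomial encoding length \cite{GLS}. The bounds on $M_{kk}$ give the outer ball. For the inner ball, take $I_k=tE$ and $M=II^H+t^2V_g^2\,{\rm Id}$, where $t=\min_k\Ib_k/(2+2V_g^2)$. All constraints hold strictly at this rational point, with margins of polynomial encoding length. \qed

For one-line plants satisfying A1 and A2, Corollary 2 and Theorem 4 together settle the complexity for every fixed rational pair of grid and line impedances.

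\subsection{A Single Inverter}
In the setting of \cite{GPJ}, where O3 is left implicit, \eqref{S} can be solved by hand. Put $v_d+jv_q:=ve^{j(\phi+\delta_1)}$. Then $A_1=p_1$ gives $v_d=p_1/\Ib_1$, and \eqref{Sa} reads $|v_d+jv_q+Z_g\Ib_1|=V_g$. Since $v_q>0$,
\begin{equation}\label{eq:closed}
\begin{aligned}
v_q&=\sqrt{V_g^2-(v_d+R\Ib_1)^2}-X\Ib_1,\\
V^\star&=\sqrt{v_d^2+v_q^2},\qquad{\bf x}_1^\star=\frac{\Ib_1}{V^\star}(-v_d,v_q)^T .
\end{aligned}
\end{equation}

\section{Validation}
The two cases below evaluate the formulas directly; no dynamic simulation is reported. We use the test grid of \cite{GPJ}, with $V_g=0.3$, $Z=0.1$ and $R/X=2$. All values are in per unit, where $p_k$ is the absorption limit.

{\bf Case A.} One inverter has $\Ib_1=1.5$ and $p_1=0.1$. Formula \eqref{eq:closed} gives $V^\star\approx0.169$, the value predicted in Case C of \cite{GPJ}.

{\bf Case B.} Two inverters at the PCC have $\Ib_1=\Ib_2=0.75$, $r_1=r_2=0$, $p_1=0$ and $p_2=0.3$. System \eqref{S} is solved by $\delta_1=\ep\approx63.4^\circ$, $\mu_2=0$, $\mu_1=V_g\sin(\ep-\delta_2)/v$ and
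\[
v+0.075e^{-j\ep}=0.225e^{-j\delta_2}.
\]
This gives $V^\star\approx0.181$, $\delta_2\approx17.3^\circ$ and $A_2\approx0.098<p_2$. Leaving inverter 2 at the O2 angle gives $0.184$. Merging the two units into one, with the summed limits, predicts $0.150$, which the plant cannot attain.

\section{Conclusion}
This paper extends the three-stage solution of OVUA from one inverter to a plant. Under A1 and A2, the findings are:
\begin{enumerate}
\item Full mitigation depends only on the total current rating, whereas O2 requires one power test for each inverter.
\item Under C3 or C4, the optimum in stage O3 is unique, uses all current ratings, and is given by a convex program.
\item Beyond the angle threshold of C3, one shared line is enough for weak NP-hardness.
\end{enumerate}
The results concern the steady state and the voltage at the PCC. Shunt elements inside the collector, other target buses and closed-loop stability are not covered.

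\appendices
\section{Proof of Lemma 1}
Let $Y$ be the admittance matrix grounded at the PCC. It is symmetric, and $\re(e^{j\pi/4}Y)$ is a grounded Laplacian with positive weights, hence positive definite. So $\mathcal Z=Y^{-1}$ exists and is symmetric. The entry $\mathcal Z_{ia}$ is the voltage at $a$ when a unit current enters at $i$ and leaves at the grounded PCC.

\emph{Part 1):} Split the graph into blocks, that is, bridges and maximal 2-connected subgraphs. Any two branches of a block lie on a common loop, so each block $B$ has a single angle $\phi_B\in[0,\pi/2]$. Call the bus of $B$ nearest to the PCC its root. The unit current either avoids $B$, or enters it at one bus and leaves at the root. A real grounded Laplacian has an entrywise nonnegative inverse with positive diagonal. Hence the voltages in $B$, measured from the root, are nonnegative multiples of $e^{j\phi_B}$, and the voltage at the entry bus is nonzero. Summing over the blocks between the PCC and $a$ proves the claim.

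\emph{Part 2):} If $i$ is not behind $b$, the subnetwork behind $b$ carries no current. Otherwise, $\mathcal Z_{ia}-\mathcal Z_{ib}$ is an entry of the impedance matrix of that subnetwork with reference $b$, and part 1) applies to it.

\emph{Part 3):} Any two branches from $b$ to buses not behind $b$ lie on a common loop, so they have the same angle. If $i$ is not behind $b$, no other branch at $b$ carries current. Kirchhoff's current law at $b$ gives the claim, with weights proportional to the admittance magnitudes. \qed

\section{Proofs of Theorems 1 and 2}
\emph{Theorem 1:} Necessity follows from \eqref{eq:Vb}. Under C1, the currents O1 meet their limits and give $V=0$. They are in phase, so
\[
P_k=\frac32|I_k|\Big(\sum_lR_{kl}|I_l|+r_k|I_k|\Big),
\]
which lies in $[0,\overline P_k]$ by Lemma 1 and A2. \qed

\emph{Theorem 2:} Here $V_b>0$. Equality in the triangle inequality for $E=V-\sum_kZ_gI_k$ shows that $|V|=V_b$ exactly when every $-Z_gI_k$ is in phase with $V$ and $|I_k|=\Ib_k$. This is O2. At O2 we have $P_k=P_{b,k}$, and $P_{b,k}\le\overline P_k$ by A2. Hence O2 is feasible if and only if C2 holds. \qed

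\section{Proof of Theorem 3}
We first write P1 in vector form. Theorem 3 then follows from Claims 1 and 2, whose proofs use Lemmas 2 and 3. Throughout, $c_k:=\Ib_k$ and $d_{kl}:=|Z_{kl}|c_l$.

{\bf Vector Form.} Let $(I,M)$ be feasible for P1, and factor $M-II^H=FF^H$. Let $F_k$ be the $k$th row of $F$. In $\mathbb C^{N+1}$, with the inner product linear in its first argument, define
\[
\mathbf E=(E,0),\quad\bK_k=-e^{j\phi}(I_k,F_k),\quad\bV=\mathbf E-Z\sum_k\bK_k .
\]
The cost of P1 is $\|\bV\|^2$. Its constraints become $\|\bK_k\|\le c_k$ and $A_k(\bV,\bK)\le p_k$, where
\[
A_k(\bV,\bK):=\re\Big\langle e^{j\phi}\bV-\sum_lZ_{kl}\bK_l,\bK_k\Big\rangle-r_k\|\bK_k\|^2 .
\]
In particular, $\|\bV\|\ge V_b$. Call any tuple $(\bV,\bK)$ that meets these constraints \emph{admissible}. Since $p_k\ge0$, admissibility is preserved under multiplication by a complex number of modulus at most one. An admissible scalar tuple with $V+Z\sum_kK_k=E$ gives a feasible point of P1 with $M=II^H$.

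{\bf Notation.} Fix $v\ge V_b>0$ and let
\[
\mathcal B:=[0,\ep+\pi/2]^N,\qquad\text{where }\ep+\pi/2<\pi .
\]
For $\delta\in\mathcal B$, put
\[
K_k:=c_ke^{-j\delta_k},\qquad U_k:=ve^{j\phi}-\sum_lZ_{kl}K_l .
\]
Then $G=v+Z\sum_lK_l$, and \eqref{eq:A} equals
\[
A_k(v,K)=c_k\re(e^{j\delta_k}U_k)-r_kc_k^2 .
\]
Given $\mu\ge0$, call inverter $k$ \emph{active} if $\mu_k>0$. Define the adjoint voltage of bus $b$ by
\[
W_b:=G+\sum_k\mu_k\mathcal Z_{b(k)b}^*K_k ,
\]
and put $w_l:=W_{b(l)}$. Let $L:=|G|^2/(2Z)-\sum_k\mu_kA_k$. As a function of $K$, it has the differential
\begin{equation}\label{eq:dL}
dL=\sum_l\re\big[(w_l-\mu_lU_l+2\mu_lr_lK_l)^*\,dK_l\big].
\end{equation}
Substituting $dK_l=-jK_l\,d\delta_l$ gives
\begin{equation}\label{eq:T}
\frac{\partial L}{\partial\delta_l}=-c_lT_l,\qquad T_l:=\im\big[e^{j\delta_l}(w_l-\mu_lU_l)\big].
\end{equation}

\emph{Lemma 2:} Let $\delta\in\mathcal B$ and $\delta_k\le\ep$.
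\begin{enumerate}
\item If $\delta_k=\ep$, then $A_k\le0$.
\item If $A_k\ge0$, then $\im(e^{j\delta_k}U_k)\ge0$.
\item If $A_k\ge0$ and $\delta\in(0,\ep]^N$, then
\[
\Delta_k:=\im U_k-\sum_ld_{kl}\frac{\sin\delta_k\sin\delta_l}{\sin(\alpha_{kl}+\delta_k)}>0 .
\]
\end{enumerate}

\emph{Proof:} Write $\alpha_l:=\alpha_{kl}\in[0,\pi/2]$, $\omega_l:=\alpha_l+\delta_k-\delta_l$ and $\beta:=\phi+\delta_k$. We have $\im U_k=v\sin\phi-\sum_ld_{kl}\sin(\alpha_l-\delta_l)$ and
\[
\sin\delta_k\sin\delta_l+\sin(\alpha_l-\delta_l)\sin(\alpha_l+\delta_k)=\sin\alpha_l\sin\omega_l .
\]
Therefore, in part 3),
\begin{equation}\label{eq:Delta}
\Delta_k=v\sin\phi-\sum_ld_{kl}\frac{\sin\alpha_l\sin\omega_l}{\sin(\alpha_l+\delta_k)} .
\end{equation}

\emph{Case 1: C3 holds and $\delta_k=\ep$.} Here $\beta=\pi/2$, and $|\omega_l|\le\pi/2$ because $\alpha_l\le\phi$. So every term of \eqref{eq:A} is nonpositive, which proves 1). If $A_k\ge0$, every term vanishes, including $d_{kk}\cos\alpha_k$. Thus $Z_{kk}=0$, and $b(k)=0$ by Lemma 1. All $d_{kl}$ are then zero, and 2) and 3) are immediate.

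\emph{Case 2: C3 holds and $\delta_k<\ep$.} Here $\cos\beta>0$, and $A_k\ge0$ gives
\begin{equation}\label{eq:act}
v\cos\beta\ge\sum_ld_{kl}\cos\omega_l .
\end{equation}
Since $\im(e^{j\delta_k}U_k)=v\sin\beta-\sum_ld_{kl}\sin\omega_l$, it follows that
\[
\cos\beta\,\im(e^{j\delta_k}U_k)\ge\sum_ld_{kl}\sin(\beta-\omega_l).
\]
Each $\beta-\omega_l=\phi-\alpha_l+\delta_l$ lies in $[0,\pi]$, which proves 2).

In part 3) we have $-\pi/2<\omega_l<\alpha_l+\delta_k\le\beta<\pi/2$. Hence $\cos\omega_l>0$ and $\tan\omega_l<\tan(\alpha_l+\delta_k)$, so
\[
\frac{\sin\omega_l}{\sin(\alpha_l+\delta_k)}<\frac{\cos\omega_l}{\cos(\alpha_l+\delta_k)}\le\frac{\cos\omega_l}{\cos\beta}.
\]
As $0\le\sin\alpha_l\le\sin\phi$, the $l$th fraction in \eqref{eq:Delta} is strictly less than $\sin\phi\cos\omega_l/\cos\beta$. If some $d_{kl}$ is positive, \eqref{eq:act} gives $\Delta_k>0$. Otherwise $\Delta_k=v\sin\phi>0$.

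\emph{Case 3: C4 holds and $\sin\gamma=\frac12\sin^2\phi$.} Here
\[
|U_k-ve^{j\phi}|\le D\le v\sin\gamma ,
\]
so $\arg U_k\in[\phi-\gamma,\phi+\gamma]$. The argument of $e^{j\delta_k}U_k$ therefore lies in $[\phi-\gamma,\pi/2+2\gamma]\subset(0,\pi)$, and it is at least $\pi/2$ if $\delta_k=\ep$. This proves 1) and 2).

For 3), note that $\alpha_l<\alpha_l+\delta_k\le\pi-(\phi-\gamma)$. The $l$th fraction in \eqref{eq:Delta} is at most $1$ if $\alpha_l+\delta_k\le\pi/2$, and at most $1/\sin(\phi-\gamma)$ otherwise. Also,
\begin{align*}
\sin(\phi-\gamma)&=\sin\phi\,\big(\cos\gamma-\tfrac12\sin\phi\cos\phi\big)\\
&\ge\big(\tfrac{\sqrt3}2-\tfrac14\big)\sin\phi>\tfrac12\sin\phi .
\end{align*}
So the sum in \eqref{eq:Delta} is at most $v\sin\gamma/\sin(\phi-\gamma)<v\sin\phi$. This case uses no restriction on $\delta_l$ for $l\ne k$. \qed

\emph{Lemma 3:} Let $0\ne\delta\in\mathcal B$ and $\mu\ge0$. Suppose that every active $k$ has $\delta_k\le\ep$, $A_k\ge0$ and $T_k\ge0$. Then $\im W_b<0$ for every bus $b$, so that $W_b=|W_b|e^{-j\tau_b}$ with $0<\tau_b<\pi$. Moreover, $\tau_b\le\delta_k$ for every active $k$ with $b(k)$ behind $b$.

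\emph{Proof:} We have $\im G<0$. By Lemma 1, every other nonzero term of $W_b$ has its argument in $[-\pi/2-\ep,0]$. This gives the first statement.

Among the active inverters behind $b$, let $k$ have the smallest $\delta_k$. By part 2) of Lemma 1,
\[
e^{j\delta_k}(w_k-W_b)=\sum_i\mu_ic_i\,\zeta_i^*\,e^{-j(\delta_i-\delta_k)},\qquad\zeta_i\in\mathcal Q,
\]
where $i$ runs over the active inverters behind $b$. Every nonzero term again has its argument in $[-\pi/2-\ep,0]$. Using part 2) of Lemma 2,
\[
\im(e^{j\delta_k}W_b)\ge\im(e^{j\delta_k}w_k)=T_k+\mu_k\im(e^{j\delta_k}U_k)\ge0 .
\]
Thus $\sin(\delta_k-\tau_b)\ge0$. Since $|\delta_k-\tau_b|<\pi$, we get $\tau_b\le\delta_k$. \qed

\emph{Claim 1:} For every $v\ge V_b$, some $(\delta,\mu)$ satisfies \eqref{Sb}--\eqref{Sd} and has an active inverter $k$ with $\delta_k=\max_l\delta_l$.

\emph{Proof:} {\bf Auxiliary Program.} Let $\delta$ maximize $|G|$ over
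\[
\mathcal F:=\{\delta\in\mathcal B:\ \text{for each }k,\ \delta_k\ge\ep\ \text{or}\ A_k\le p_k\}.
\]
This set is compact and contains $(\ep,\dots,\ep)$. At $\delta=0$, each $A_k$ increases with $v$ and equals $-\frac23P_{b,k}$ at $v=V_b$. Since C2 fails, $0\notin\mathcal F$, and so $\delta\ne0$.

Let $\mathcal S:=\{k:\delta_k\le\ep\}$. By part 1) of Lemma 2, $A_k\le p_k$ for all $k\in\mathcal S$. Nearby points of $\mathcal B$ that satisfy these inequalities belong to $\mathcal F$. Hence $\delta$ is a local maximizer of $|G|^2/(2Z)$ over $\mathcal B$ subject to $A_k\le p_k$, $k\in\mathcal S$.

{\bf Regularity.} Let $k\in\mathcal S$. The derivative of $A_k$ in the direction $(1,\dots,1)$ is $-c_kv\sin(\phi+\delta_k)<0$. If $\delta_l=\ep+\pi/2$, then $l\ne k$ and
\[
\partial A_k/\partial\delta_l=-c_kd_{kl}\sin(\alpha_{kl}+\delta_k-\delta_l)\ge0 ,
\]
because the angle lies in $[-\pi,0]$. Take the direction with entry $-1$ at these $l$ and $+1$ elsewhere. It points into the interior of $\mathcal B$ and strictly decreases every $A_k$ with $k\in\mathcal S$. This is the Mangasarian--Fromovitz condition \cite{MF}, so the Karush--Kuhn--Tucker conditions hold. By \eqref{eq:T}, there is $\mu\ge0$ such that every active $k$ lies in $\mathcal S$ and has $A_k=p_k$, and
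\begin{equation}\label{eq:KKT}
T_l\ge0\ \text{ if }\delta_l<\ep+\pi/2,\qquad T_l\le0\ \text{ if }\delta_l>0 .
\end{equation}
In particular, Lemma 3 applies.

{\bf Lower Bound on the Angles.} If $\delta_l=0$, then $T_l=\im w_l-\mu_l\im U_l<0$ by Lemma 3 and part 2) of Lemma 2. This contradicts \eqref{eq:KKT}. Hence $\delta_l>0$ and $T_l\le0$ for all $l$.

{\bf Upper Bound on the Angles.} Let $\bar\delta:=\max_l\delta_l\in(0,\pi)$, and suppose that no active inverter attains it. Put $f_b:=\im(e^{j\bar\delta}W_b)$. At the PCC, $W_0=G$ and $f_0\ge v\sin\bar\delta>0$. If an active inverter is behind $b$, then $\tau_b<\bar\delta$ by Lemma 3, so $f_b>0$. At every other bus, part 3) of Lemma 1 gives $f_b=\sum_a\pi_af_a$.

If $\min_bf_b\le0$, choose a minimizing bus $b$ nearest to the PCC. It is of the last kind. Its neighbor on a shortest path to the PCC has a positive weight and a strictly larger value of $f$, which is impossible. So $f_b>0$ at every bus. An inverter $l$ with $\delta_l=\bar\delta$ is inactive, so $T_l=f_{b(l)}>0$. This contradicts $T_l\le0$.

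Thus an active inverter attains $\bar\delta$, and $\bar\delta\le\ep$. Hence $\mathcal S$ contains all inverters, and \eqref{eq:KKT} gives $T_l=0$ for all $l$. \qed

\emph{Claim 2:} Let $v\ge V_b$, and let $(\delta,\mu)$ satisfy \eqref{Sb}--\eqref{Sd}. Then every admissible tuple with $0<\|\bV\|\le v$ satisfies
\[
\Big\|\bV+Z\sum_k\bK_k\Big\|\le|G| .
\]
Equality implies that $\bV=v\bn$ and $\bK_k=K_k\bn$ for all $k$, for some unit vector $\bn$.

\emph{Proof:} {\bf Multipliers.} Put $s_l:=c_l\sin\delta_l>0$ and $s:=\sum_ls_l$. Summing \eqref{Sd} over $k$ gives
\begin{equation}\label{eq:sum}
s=\sum_k\mu_kc_k\sin(\phi+\delta_k),
\end{equation}
so some inverter is active. Since $T_l=0$, we have $w_l-\mu_lU_l=\Lambda_lK_l$ for a real $\Lambda_l$. Taking imaginary parts,
\begin{equation}\label{eq:Lam}
\Lambda_ls_l=Zs+\sum_k\mu_k|Z_{kl}|c_k\sin(\alpha_{kl}+\delta_k)+\mu_l\im U_l .
\end{equation}
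For active $l$, Lemma 2 gives $\im U_l\ge\Delta_l>0$. Hence $\lambda_l:=\Lambda_l/2+\mu_lr_l>0$ for all $l$. Define the quadratic form
\begin{align*}
H(\bV,\bK):={}&\frac1{2Z}\Big\|\bV+Z\sum_k\bK_k\Big\|^2\\
&-\sum_k\mu_kA_k(\bV,\bK)-\sum_k\lambda_k\|\bK_k\|^2 ,
\end{align*}
and let $H_0:=H(v,K)$.

{\bf Curvature.} Fix a unit vector $\bn$, and write arbitrary vectors as $\bK_l=K_l\bn+\by_l$. By \eqref{eq:dL} and the choice of $\lambda$, the terms of $H(v\bn,\bK)$ that are linear in $\by$ vanish. Thus
\begin{align*}
2\big(H(v\bn,\bK)-H_0\big)={}&Z\Big\|\sum_l\by_l\Big\|^2-\sum_l\Lambda_l\|\by_l\|^2\\
&+2\sum_{k,l}\mu_k\re\langle Z_{kl}\by_l,\by_k\rangle .
\end{align*}
For active $k$, put $t_{kl}:=c_k\sin(\alpha_{kl}+\delta_k)/s_l>0$. We use
\begin{align}
\Big\|\sum_l\by_l\Big\|^2&\le s\sum_l\frac{\|\by_l\|^2}{s_l},\label{eq:CS}\\
2\re\langle Z_{kl}\by_l,\by_k\rangle&\le|Z_{kl}|\Big(t_{kl}\|\by_l\|^2+\frac{\|\by_k\|^2}{t_{kl}}\Big).\notag
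\end{align}
The bound \eqref{eq:CS} and the terms $t_{kl}\|\by_l\|^2$ cancel the first two terms of \eqref{eq:Lam} exactly. Also,
\[
\frac{s_k|Z_{kl}|}{t_{kl}}=d_{kl}\frac{\sin\delta_k\sin\delta_l}{\sin(\alpha_{kl}+\delta_k)} .
\]
What remains is
\begin{equation}\label{eq:curv}
2\big(H(v\bn,\bK)-H_0\big)\le-\sum_{k\ \rm active}\frac{\mu_k\Delta_k}{s_k}\|\by_k\|^2\le0 .
\end{equation}
Suppose that $H(v\bn,\bK)=H_0$. Then $\by_k=0$ for every active $k$. Also, \eqref{eq:CS} is an equality, so all the vectors $\by_l/s_l$ coincide. Hence $\by=0$.

{\bf Sign of $H_0$.} The form $H$ is homogeneous of degree two and stationary in $K$ at $(v,K)$. Euler's identity gives
\[
2H_0=v\Big[\frac{\re G}{Z}-\sum_k\mu_kc_k\cos(\phi+\delta_k)\Big].
\]
Lemma 3 with $b=0$ gives $G=|G|e^{-j\tau_0}$, with $0<\tau_0\le\delta_k$ for every active $k$. Since $\im G=-Zs$, we have $\re G=Zs\cot\tau_0$. By \eqref{eq:sum},
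\[
2H_0\sin\tau_0=v\sum_k\mu_kc_k\sin(\phi+\delta_k-\tau_0)>0 .
\]

{\bf Conclusion.} By \eqref{eq:curv} and homogeneity,
\[
H(\bV,\bK)\le(\|\bV\|/v)^2H_0\le H_0 .
\]
For an admissible tuple, this and \eqref{Sc} yield
\[
\frac1{2Z}\Big\|\bV+Z\sum_k\bK_k\Big\|^2\le H_0+\sum_k(\mu_kp_k+\lambda_kc_k^2)=\frac{|G|^2}{2Z}.
\]
Equality forces $\|\bV\|=v$, and then $\by=0$. \qed

\emph{Proof of Theorem 3:} The feasible set of P1 is nonempty and compact. Let $v^2$ be its optimal value, with $v\ge V_b>0$. Choose $(\delta,\mu)$ for this $v$ by Claim 1.

Let $(\bV,\bK)$ come from any optimum of P1. Claim 2 gives $V_g\le|G|$. Therefore the scalar tuple $(E/G)(v,K)$ is admissible, and it gives a feasible point of P1 with cost $(vV_g/|G|)^2$. By optimality, $|G|=V_g$. The equality case of Claim 2 now gives $(\bV,\bK)=(v\bn,K\bn)$, and $G\bn=\mathbf E$. Hence $F=0$ and
\[
I_k=-(E/G)e^{-j\phi}K_k .
\]
So P1 has a unique optimum, with $M=II^H$. In the frame of $V=(E/G)v$, these currents have the form O3.

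It remains to check the export limits. By Claim 1, an active inverter $k$ attains $\bar\delta=\max_l\delta_l$, and it has $A_k=p_k\ge0$. By \eqref{eq:A}, $v\cos(\phi+\bar\delta)\ge-D$. Since $\phi+\bar\delta<\pi$, we have $v\cos(\phi+\delta_l)\ge-D$ for all $l$. Hence
\[
P_l=-\tfrac32A_l\le\tfrac32c_l(2D+r_lc_l)\le\overline P_l .
\]
The optimum of the relaxation P1 is thus feasible for P0. This proves parts 1) and 3), and shows that $(v,\delta)$ satisfies \eqref{S}.

Finally, let $(v',\delta',\mu')$ be any solution of \eqref{S}. After a rotation it gives a feasible point of P1, so $v'\ge v$. Apply Claim 2 for $(v',\delta',\mu')$ to the admissible tuple $(v,K)$. Both sides of the inequality equal $V_g$, so $(v',\delta')=(v,\delta)$. This proves part 2). \qed

\section{Proof of Corollary 1}
Take $\sin\gamma=\frac12\sin^2\phi$ and follow Appendix C. The existence of $\mathcal Z$ does not use the condition on loops. Neither does Case 3 of Lemma 2, given $Z_{kl}\in\mathcal Q$. The same hypothesis is enough for two conclusions of Lemma 3: $\im w_l<0$ for all $l$, and $\tau_0\le\delta_k$ for active $k$.

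The proof of Claim 1 therefore stands until its last step, which we replace as follows. If $\delta_l=\ep+\pi/2$, then $l$ is inactive, and $w_l$ is $v$ plus terms with arguments in $[-\delta_l,0]$. So $T_l\ge v\sin\delta_l>0$, contrary to \eqref{eq:KKT}. Hence $\delta$ is interior to $\mathcal B$ and $T_l=0$ for all $l$. If $\delta_l>\ep$, the argument of $e^{j\delta_l}U_l$ lies in $[\pi/2,\pi+2\gamma]$, so $A_l\le0\le p_l$. Thus \eqref{Sc} and \eqref{Sd} hold, $0<\delta_l<\pi$ for all $l$, and $\delta_k\le\ep$ for active $k$.

In Case 3 of Lemma 2, the proof of Claim 2 needs no other bounds on the angles. So P1 again has a unique optimum, with $M=II^H$ and $|I_k|=c_k$. Since $I=0$ is feasible, $v\le V_g$. Then \eqref{eq:A} gives $P_l\le\frac32c_l(V_g+D+r_lc_l)\le\overline P_l$. \qed

\section{Proof of Theorem 4}
The auxiliary symbols below are local to this appendix. \textsc{Partition} asks whether given positive integers $n_1,\dots,n_m$ admit signs with $\sum_k\pm n_k=0$. It is NP-complete \cite{GJ}. Let $S:=\sum_kn_k$.

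{\bf An Identity.} Put $R_t:=R+R_c$, $X_t:=X+X_c$ and $Z_t:=R_t+jX_t$. Since $RX_c>XR_c$, we can fix a rational $\rho\in(0,R_t)$ such that
\[
\mu:=\frac{RX_c-XR_c-X\rho}{X_t}>0 .
\]
Set $E:=\rho+Z_t$, $V_0:=\rho+R_c+jX_c$, $h:=X|E|^2/X_t>0$ and
\[
\lambda:=R(\rho+R_c)+XX_c+\mu(R_t-\rho)>0 .
\]
Write $J_k:=-I_k$ and $J:=\sum_kJ_k$. Then $V=E-Z_gJ$, and the common bus has the voltage $U=E-Z_tJ$. Put $P+jQ:=UJ^*$. At $J=1$ we have $V=V_0$, $U=P=\rho$ and $Q=0$. For every $J\in\mathbb C$,
\begin{equation}\label{eq:id}
|V|^2+\lambda(|J|^2-1)+2\mu(P-\rho)=|V_0|^2+h|J-1|^2 .
\end{equation}
Indeed, the left side is a real affine function of $J$ plus $(Z^2+\lambda-2\mu R_t)|J|^2=h|J|^2$. At $J=1$ its value is $|V_0|^2$, and its gradient is $2[-Z_g^*V_0+\lambda+\mu(\rho-Z_t^*)]=0$.

{\bf Construction.} Let $\sigma\in(0,1/2]$ be a small rational constant, fixed below. The plant has inverters $0,1,\dots,m$, with $c_k=\Ib_k$, $x_k=0$ and
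\begin{align*}
c_0&=1-\sigma,&r_0&=0,&p_0&=\rho c_0,\\
c_k&=2\sigma n_k/S,&r_k&=\rho/(2c_k),&p_k&=0\quad(k\ge1).
\end{align*}
Choose rational export limits that satisfy A2. The absorption limits read
\begin{equation}\label{eq:lim}
\re(UJ_0^*)\le\rho c_0,\qquad\re(UJ_k^*)\le r_k|J_k|^2\quad(k\ge1).
\end{equation}
Let $u:=|U|$. Since $\sum_{k\ge1}r_kc_k^2=\rho\sigma$, every feasible point satisfies
\begin{equation}\label{eq:agg}
|J|\le1+\sigma,\qquad P\le(1-\sigma)\min\{\rho,u\}+\rho\sigma .
\end{equation}

If the signs satisfy $\sum_k\pm n_k=0$, take
\begin{equation}\label{eq:yes}
J_0=c_0,\qquad J_k=c_ke^{\pm j\pi/3}\quad(k\ge1).
\end{equation}
Then $J=1$, $U=\rho$, and \eqref{eq:lim} holds with equality. This point is feasible, so $V^\star\le|V_0|$.

{\bf Total Current.} Conversely, consider a feasible point with $|V|^2\le|V_0|^2+g$, where $0\le g\le\sigma$. The constants in $O(\cdot)$ depend only on $R,X,R_c,X_c$ and $\rho$. Put $t:=|J-1|$, $\xi:=\rho-P\ge0$ and $\eta:=u-\rho$. By \eqref{eq:id},
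\begin{equation}\label{eq:gap}
ht^2+2\mu\xi\le\lambda(|J|^2-1)+g .
\end{equation}
With \eqref{eq:agg}, this gives $t=O(\sqrt\sigma)$. The quantities $\xi$, $\eta$ and $Q$ are $O(t)$. At $J=1$, the gradients of $P$ and $u$ are $\rho-Z_t^*$ and $-Z_t^*$. They are linearly independent over $\mathbb R$, because $\rho X_t\ne0$. For small $\sigma$, the inverse function theorem gives $t=O(\xi+|\eta|)$. Since $P-u=-(\xi+\eta)$,
\begin{align*}
|J|^2-1&=\frac{(P-u)(P+u)+Q^2}{u^2}\\
&=-\frac2\rho(\xi+\eta)+O(\sqrt\sigma)(\xi+|\eta|).
\end{align*}
So \eqref{eq:gap} implies
\begin{equation}\label{eq:lin}
2\mu\xi+\frac{2\lambda}\rho(\xi+\eta)\le g+O(\sqrt\sigma)(\xi+|\eta|).
\end{equation}
If $\eta\ge0$, the left side is at least $(2\lambda/\rho)(\xi+|\eta|)$. If $\eta<0$, then \eqref{eq:agg} gives $\xi\ge(1-\sigma)|\eta|$. Hence $|\eta|\le2\xi$ and $\xi+\eta\ge-\sigma|\eta|$, and the left side is at least $(2\mu/3-2\lambda\sigma/\rho)(\xi+|\eta|)$. Now fix $\sigma$ small enough, independently of the instance, to absorb the last term of \eqref{eq:lin} in both cases. Then $\xi$, $\eta$, $t$ and $Q$ are all $O(g)$.

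{\bf Individual Currents.} Write $J_kU^*/u=a_k+jy_k$. Then $\sum_{k\ge0}y_k=-Q/u=O(g)$, and
\[
\xi=(\rho c_0-ua_0)+\sum_{k\ge1}\big[(r_k|J_k|^2-ua_k)+r_k(c_k^2-|J_k|^2)\big].
\]
All $2m+1$ terms are nonnegative, so each is $O(g)$. For $k=0$, this gives $a_0=c_0+O(g)$, and so $y_0^2\le c_0^2-a_0^2=O(g)$. For $k\ge1$, it gives
\[
|J_k|^2=c_k^2+O(gc_k),\qquad a_k=c_k/2+O(g).
\]
As $|a_k|\le c_k$, we get $y_k^2=\frac34c_k^2+O(gc_k)$, and therefore $|y_k|=\frac{\sqrt3}2c_k+O(g)$. Using the signs of the $y_k$,
\begin{equation}\label{eq:part}
\frac{2\sigma}S\Big|\sum_{k\ge1}\pm n_k\Big|=O(\sqrt g+mg).
\end{equation}

\emph{Part 1):} Take $g=\kappa/S^2$, where $\kappa\in(0,\sigma]$ is a rational constant. Since $m\le S$, the right side of \eqref{eq:part} is less than $2\sigma/S$ when $\kappa$ is small enough. The integer $\sum_k\pm n_k$ is then zero. Thus $(V^\star)^2\le|V_0|^2$ if a partition exists, and $(V^\star)^2>|V_0|^2+\kappa/S^2$ otherwise. The data have polynomial length, and an accuracy $2^{-q}$ with $q=O(1+\log S)$ separates the two cases.

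\emph{Part 2):} Take $m$ even, all $n_k=1$ and $g=0$. Every error term vanishes, so the feasible points with $|V|\le|V_0|$ are exactly the points \eqref{eq:yes} with balanced signs. There are $\binom m{m/2}$ of them, and each has $V=V_0$. \qed

\end{document}
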